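# Solution Maps of Convex Min-Min Problems and the Cost of Nesting Two Well-Conditioned Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider jointly convex functions $F(x,y)$, $x\in\mathbb R^d$, that are smooth and strongly convex in the unconstrained variable $y\in\mathbb R^n$. It is shown that one Jensen-type inequality characterizes the pairs formed by a continuous value function $f(x)=\min_yF(x,y)$ and the interior solution map. If $f$ is smooth and strongly convex on $\mathbb R^d$, then the possible solution maps are exactly the Zygmund maps, which may be nowhere differentiable. This roughness has an algorithmic cost. Let $\kappa,\kappa_f\geqslant6$ be the interior and exterior condition numbers. For normalized unconstrained problems, the first-order oracle complexity is
$$\Theta\Big(\sqrt{\kappa\kappa_f}\,\log\frac1\varepsilon\,\log\min\Big\{d,\log\frac1\varepsilon\Big\}\Big),$$
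provided that $n\geqslant d$ and the minimum exceeds both a fixed power of $\kappa\kappa_f$ and a bound for the solution map on the initial ball. The upper bound is attained by a deterministic method, and the lower bound covers randomized methods. Thus good conditioning of both problems does not give a dimension-free linear rate.

*Keywords:* convex optimization, min-min problem, solution map, Zygmund class, warm start, lower complexity bound

## 1. INTRODUCTION

Gladin, Alkousa, and Gasnikov [1] studied the problem
$$\min_{x\in Q_x}\min_{y\in Q_y}F(x,y),\qquad Q_x\subseteq\mathbb R^d,\quad Q_y\subseteq\mathbb R^n,\tag{1}$$
where $F$ is jointly convex, and is $L$-smooth and $\mu$-strongly convex in $y$ for each fixed $x$. Their scheme minimizes the value function $f(x)=\min_yF(x,y)$ (the exterior problem). At every step it approximates $Y(x)=\arg\min_yF(x,y)$ (the interior problem). The two loops each contribute a factor $\log(1/\varepsilon)$ to the complexity.

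One would like to remove the second factor by predicting $Y(x)$ from the interior solutions already found. This leads to our question: *which maps $Y$ can occur under the assumptions of [1], and how much can be saved by predicting them?*

We answer the first part for $Q_y=\mathbb R^n$ and every continuous convex $f$ (Theorem 3). We answer the second part for unconstrained problems in the case most favorable to prediction, where $f$ is itself smooth and strongly convex. The second logarithm can then be replaced by $\log\min\{d,\log(1/\varepsilon)\}$ (Theorem 4), and no first-order method, nested or not, does better (Theorem 5). These two bounds match when $n\geqslant d$, both condition numbers are at least 6, and the minimum is large relative to the other parameters.

Nested schemes for (1) were developed in [1, 2]. With accelerated methods in both loops, the known estimate is the product of the square roots of the two condition numbers and $\log^2(1/\varepsilon)$; see the overview in [3]. The method of [3] has a single logarithm, but it requires joint smoothness and joint strong convexity. Analyses of warm starts such as [4] also rely on joint smoothness, which makes $Y$ Lipschitz. The cost of interior accuracy for saddle point problems is studied in [5]. Closest to our complexity results is [6], where objectives with several well-conditioned scales are shown to incur logarithms of the global condition number. In our class that number is not bounded a priori, and the task is to find what replaces it.

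The closest regularity result is due to Ross and Witt Nyström [7]. They prove that $Y$ is differentiable almost everywhere if $F+a\|x\|^2-\sigma\|y\|^2$ is jointly convex for some $a$ and some $\sigma>0$. We show that under the assumptions of [1] differentiability can fail at every point. Our criterion is a squared analog of the inequality defining delta-convex maps [8]. Its necessity is elementary, and the new part is its sufficiency.

The lower bound uses three known devices: Nesterov's tridiagonal function [9], interior chains inserted between exterior variables [10], and the simulation of adaptive queries by Gaussian vectors [11]. To these we add a slow deformation of quadratic forms across scales, related in spirit to the convex interpolation in [12].

Section 2 recalls the tools we need. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. Proofs are collected in the Appendix.

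## 2. THE METHODS USED

Norms are Euclidean, $B(x,r)$ is a closed ball, and $\|z\|_H^2=z^\top Hz$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1. Fast Gradient Method

For a smooth strongly convex function with condition number $\kappa$, the restarted fast gradient method multiplies the distance to the minimizer by at most $\xi\in(0,1/2]$ in $O(\sqrt\kappa\log(1/\xi))$ gradient calculations [1, Sec. 2.1]. In the exterior loop we need a version with errors.

**Theorem 1** [13]. *Let $f$ be convex and $L_f$-smooth on $B(x^0,r)$, and let its gradient be available there with error at most $e$. After $K$ steps from $x^0$, with all queries in this ball, the fast gradient method returns a point of the ball whose value exceeds the minimum over the ball by at most $C(L_fr^2/K^2+Ker)$.*

### 2.2. Optimal Designs

**Theorem 2** (Kiefer–Wolfowitz; see [14, Theorem 21.1]). *Let a finite set $V$ span $\mathbb R^p$. There is a probability distribution $(\pi_i)$ on at most $p(p+1)/2$ points $v_i\in V$ such that $\Sigma=\sum_i\pi_iv_iv_i^\top$ is invertible and $v^\top\Sigma^{-1}v\leqslant p$ for all $v\in V$.*

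## 3. STATEMENT OF THE PROBLEM AND THE RESULTS OBTAINED

Let $Q_x\subseteq\mathbb R^d$ be convex with nonempty interior, and let $Q_y=\mathbb R^n$. Denote by $\mathcal F(\mu,L)$ the class of jointly convex functions $F:Q_x\times\mathbb R^n\to\mathbb R$ for which every $F(x,\cdot)$ is $L$-smooth and $\mu$-strongly convex. We say that $F$ *realizes* the pair $(f,Y)$ if
$$f(x)=\min_yF(x,y),\qquad Y(x)=\arg\min_yF(x,y)\qquad\forall x\in Q_x.$$

### 3.1. Description of the Solution Maps

For a finitely supported probability measure $\nu$ on $Q_x$ with barycenter $\bar x$, write $J_\nu\varphi=\int\varphi\,d\nu-\varphi(\bar x)$. Consider the inequality
$$\frac m2\,\|J_\nu Y\|^2\leqslant J_\nu f.\tag{2}$$

**Theorem 3.** *Let $f:Q_x\to\mathbb R$ be continuous and convex, and let $Y:Q_x\to\mathbb R^n$ be any map.*

*(a) If $(f,Y)$ is realized in $\mathcal F(\mu,L)$, then (2) holds with $m=\mu$ for all $\nu$.*

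*(b) If (2) holds with some $m>0$ for all two-point measures $\nu$, then $(f,Y)$ is realized in $\mathcal F(\mu,L)$ whenever*
$$\frac1\mu-\frac1L\geqslant\frac{Cd\ln(2d)}m.$$

The loss in (b) does not depend on the large dimension $n$. Part (b) follows from two assertions. Put $\Gamma=\frac12\lceil2\log_2(d+1)\rceil(1+\sqrt{d+1})^2=O(d\ln(2d))$.

**Assertion 1.** *Under the hypothesis of Theorem 3(b), for every affine function $\ell\leqslant f$ and every $r>0$ there is an affine map $A_{\ell,r}$ such that*
$$\|Y(x)-A_{\ell,r}(x)\|\leqslant r+\frac{\Gamma}{m}\cdot\frac{f(x)-\ell(x)}r\qquad\forall x\in Q_x.\tag{3}$$

**Assertion 2.** *If such maps $A_{\ell,r}$ exist, then $(f,Y)$ is realized by a jointly convex function that is $(cm/\Gamma)$-strongly convex in $y$.*

A *Zygmund map* [15] is a continuous map $Y:\mathbb R^d\to\mathbb R^n$ such that, for some $Z>0$,
$$\|Y(x+h)-2Y(x)+Y(x-h)\|\leqslant Z\|h\|\qquad\forall x,h.\tag{4}$$

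**Corollary 1.** *Let $f$ be $L_f$-smooth and $\mu_f$-strongly convex on $Q_x=\mathbb R^d$, and let $\kappa>1$. The pair $(f,Y)$ is realized in $\mathcal F(\mu,\kappa\mu)$ for some $\mu>0$ if and only if $Y$ is a Zygmund map. For any such realization, (4) holds with $Z=2\sqrt{L_f/\mu}$.*

### 3.2. Complexity for a Well-Conditioned Exterior Problem

Let $Q_x=\mathbb R^d$, and let $f$ be smooth and strongly convex with minimizer $x_*$. By rescaling $x$, $y$, and $F$, we can make both strong convexity constants and the initial radius equal to one. Accordingly, let $\mathcal W(\kappa,\kappa_f,D)$ consist of those $F\in\mathcal F(1,\kappa)$ for which $f$ is $1$-strongly convex and $\kappa_f$-smooth,
$$\|x_*\|\leqslant1,\qquad\text{and}\qquad\|Y(x)\|\leqslant D\ \text{ for }\ \|x\|\leqslant1.$$
The bound $D$ plays the role of the compactness of $Q_y$ in [1].

An oracle call returns $F(x,y)$ and a subgradient $(p,q)\in\partial F(x,y)$, so that $q=\nabla_yF(x,y)$. An $\varepsilon$-solution is a point with $F(x,y)-\min F\leqslant\varepsilon$. Put
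$$\Lambda=\lceil\log_2(1/\varepsilon)\rceil,\qquad s=\min\{d,\Lambda\}.$$

By (4), the slope of $Y$ changes by a bounded amount whenever the scale is halved. A matrix $A$ that approximates this slope therefore deteriorates slowly, and it suffices to recompute it once in $d$ halvings.

**Approach 1.** Both problems are solved by the restarted fast gradient method. The matrix $A$ is used to predict the interior solution and to replace $p$ by the corrected vector $p+A^\top q$.

**Algorithm 1.** Fix sufficiently large absolute constants $C_1\ll C_2$, and set
$$M=C_1(D+\kappa_fs^2),\qquad K=\lceil C_1\sqrt{\kappa_f}\rceil,\qquad \xi=(C_2\kappa\kappa_f^2M)^{-1}.$$
Initially $x^0=0$, $A=0$, and the stored pair is $(x',y')=(0,0)$.

The procedure $\mathrm{Solve}(x)$ runs the restarted fast gradient method on $F(x,\cdot)$ from the point $y'+A(x-x')$. It makes enough steps to multiply the distance to $Y(x)$ by at most $\xi/(10M)$. It returns the result $\tilde y$ and stores $(x',y'):=(x,\tilde y)$.

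For $k=0,\dots,\Lambda-1$, with $r=2^{-k}$:

1. Obtain $x^{k+1}$ by $K$ steps of the method of Theorem 1 on $B(x^k,r)$. In place of $\nabla f(x)$ use $p+A^\top q$, where $(p,q)\in\partial F(x,\mathrm{Solve}(x))$.
2. If $d$ divides $k+1$, compute $\tilde y_0=\mathrm{Solve}(x^k)$ and $\tilde y_i=\mathrm{Solve}(x^k+re_i)$ for $i=1,\dots,d$. Then replace $A$ by the matrix with columns $(\tilde y_i-\tilde y_0)/r$.

Output $(x^\Lambda,\mathrm{Solve}(x^\Lambda))$.

**Theorem 4.** *Let $\kappa,\kappa_f\geqslant2$, $D\geqslant1$, and $0<\varepsilon\leqslant1/\kappa_f$. For every $F\in\mathcal W(\kappa,\kappa_f,D)$, Algorithm 1 finds an $\varepsilon$-solution in*
$$O\big(\sqrt{\kappa\kappa_f}\,\Lambda\ln(\kappa\kappa_fDs)\big)$$
*oracle calls. The component $p$ is used in only $O(\sqrt{\kappa_f}\,\Lambda)$ of them.*

**Theorem 5.** *There are absolute constants $c,C>0$ with the following property. Let $\kappa,\kappa_f\geqslant6$, $n\geqslant d$, and $s\geqslant(\kappa\kappa_f)^C$. Suppose that a randomized method makes at most $N$ oracle calls and finds an $\varepsilon$-solution with probability at least $1/2$ for every infinitely differentiable $F\in\mathcal W(\kappa,\kappa_f,1)$. Then*
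$$N\geqslant c\sqrt{\kappa\kappa_f}\,\Lambda\ln s.$$

Under the hypotheses of Theorem 5 and for $1\leqslant D\leqslant s$, the complexity of $\mathcal W(\kappa,\kappa_f,D)$ is therefore $\Theta(\sqrt{\kappa\kappa_f}\,\Lambda\ln s)$.

**Remark 1.** In the hard instances, $x_*$ and all values of $Y$ lie in the unit balls. Hence Theorem 5 also holds in the compact setting of [1], with $Q_x$ and $Q_y$ equal to these balls.

The lower bound repeats one construction at successive scales. Write $w=(x,y)$. Call a symmetric matrix *admissible* if its $yy$ block has spectrum in $[1,\kappa]$ and the Schur complement of that block has spectrum in $[1,\kappa_f]$.

**Assertion 3.** *Let $\kappa,\kappa_f\geqslant6$, $b\geqslant\max\{C,(\kappa\kappa_f)^2\}$, and $n\geqslant d\geqslant b^7$. There exist $C^\infty$ functions $\Psi,\Phi$ on $\mathbb R^{d+n}$, a closed ellipsoid $E$ inside the unit ball, a ball $B(w_*,\rho)\subset E$ with $e^{-Cb}\leqslant\rho<1$, an integer $N_0\geqslant c\sqrt{\kappa\kappa_f}\,b\ln b$, and a random orthogonal matrix $O=\operatorname{diag}(U,V)$, acting separately on $x$ and $y$, such that:*

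*(i) $\Phi=\|w\|^2$ outside the unit ball, $\Phi=\Psi$ outside $E$, and $\Phi=\|w-w_*\|^2+\mathrm{const}$ on $B(w_*,\rho)$;*

*(ii) the Hessian of $\Phi$ is admissible everywhere;*

*(iii) a deterministic method with a first-order oracle for $w\mapsto\Psi(Ow)$ places one of its first $N_0$ queries in $O^\top E$ with probability at most $1/8$.*

The idea is that $O(b)$ halvings of the scale suffice to build a coupling between $x$ and $y$ of strength polynomial in $b$. Such a coupling compensates for the decay along an interior chain of length about $\sqrt\kappa\ln b$. A method must then traverse one such chain for every exterior step.

## 4. EXAMPLES

**Example 1.** Let $d=n=1$, $f(x)=x^2$, and $Y(x)=\sum_{k\geqslant0}2^{-k}\cos(2^kx)$. The second difference of $Y$ is at most $\sum_k2^{-k}\min\{4^kh^2,4\}\leqslant C|h|$ in absolute value. By Corollary 1, this pair is realized with any prescribed interior condition number $\kappa>1$. By Hardy's theorem [16], $Y$ has no finite derivative at any point.

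**Example 2.** The value $\kappa=1$ is exceptional. In that case $F(x,y)=f(x)+\frac\mu2\|y-Y(x)\|^2$, and so $\mu Y_i(x)=F(x,0)-F(x,e_i)+\mu/2$. Every coordinate of $Y$ is a difference of convex functions and hence is differentiable almost everywhere.

**Example 3.** Some dependence on $d$ in Theorem 3(b) is necessary. Let $Q_x$ be a simplex with barycentric coordinates $x_0,\dots,x_d$, let $n=1$, and let $f=Y=\sum_ix_i\ln x_i$. For two-point measures $0\leqslant J_\nu f\leqslant\ln2$, so (2) holds with $m=2/\ln2$. The uniform measure on the vertices has $J_\nu f=\ln(d+1)$. By Theorem 3(a), every realization has $\mu\leqslant2/\ln(d+1)$.

## 5. CONCLUSIONS

For an unconstrained interior problem and a continuous value function, inequality (2) is the only restriction that the assumptions of [1] place on the solution map. When the exterior problem is also well conditioned, (2) lets the slope of this map drift from scale to scale. In the regime where Theorems 4 and 5 match, the drift costs a factor of order $\log\log(1/\varepsilon)$ if $d\geqslant\log_2(1/\varepsilon)$. For smaller $d$ the convergence is linear, and the cost is a factor of order $\log d$.

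We have not extended Theorem 4 to active constraints on $y$, nor found the exact complexity when $s$ is small relative to $\kappa$, $\kappa_f$, or $D$. The best factor in Theorem 3(b), which lies between $\ln d$ and $d\ln d$ in order, also remains unknown.

## APPENDIX

**Proof of Assertion 1.** First let $\nu$ have at most $2^h$ atoms. Repeated bisection of its support gives a martingale $X_0=\bar x,X_1,\dots,X_h\sim\nu$ whose conditional transition laws have at most two atoms. Apply (2) to these laws. The Jensen and Cauchy–Schwarz inequalities give
$$\|J_\nu Y\|^2\leqslant h\sum_{i=1}^h\big\|\mathbb E[Y(X_i)-Y(X_{i-1})]\big\|^2\leqslant\frac{2h}mJ_\nu f.\tag{A.1}$$

The affine maps satisfying (3) at a given point form a closed set. Those satisfying it at $d+1$ affinely independent points form a compact set. It therefore suffices to prove (3) on an arbitrary finite set $X\subset Q_x$ that affinely spans $\mathbb R^d$.

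Put $u=f-\ell\geqslant0$, $\theta=mr^2/\Gamma$, and $\omega=\theta+u$. Apply Theorem 2 to the vectors $v(x)=(1,x)/\omega(x)$, $x\in X$, and let $x_i$ be the support points. Define
$$\beta_i(x)=\frac{\pi_i}{\omega(x_i)}\,v(x_i)^\top\Sigma^{-1}(1,x),\qquad A(x)=\sum_i\beta_i(x)Y(x_i).$$
These functions are affine, and $\sum_i\beta_i(x)(1,x_i)=(1,x)$. For $x\in X$, the Cauchy–Schwarz inequality gives
$$\sum_i|\beta_i(x)|\,\omega(x_i)\leqslant\omega(x)\sqrt{v(x)^\top\Sigma^{-1}v(x)}\leqslant\sqrt{d+1}\,\omega(x).$$

The signed measure $\sigma=\delta_x-\sum_i\beta_i(x)\delta_{x_i}$ annihilates affine functions and has at most $(d+1)^2$ atoms. If $\sigma=0$, then $A(x)=Y(x)$. Otherwise its Jordan decomposition is $\sigma=a(\nu_+-\nu_-)$, where $\nu_\pm$ are probability measures with a common barycenter. Thus $Y(x)-A(x)=a(J_{\nu_+}Y-J_{\nu_-}Y)$.

For each of these measures, $J_\nu f\leqslant\int u\,d\nu\leqslant(\int\omega\,d\nu)^2/(4\theta)$. Using (A.1) with $h=\lceil2\log_2(d+1)\rceil$, we obtain
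$$\|Y(x)-A(x)\|\leqslant\sqrt{\frac h{2m\theta}}\int\omega\,d|\sigma|\leqslant\sqrt{\frac\Gamma{m\theta}}\;\omega(x)=r+\frac{\Gamma u(x)}{mr}.\qquad\blacksquare$$

**Proof of Assertion 2.** After multiplying $f$ by $\Gamma/m$, we may assume that $\Gamma/m=1$. Define the jointly convex functions
$$G_{\ell,r}(x,y)=\ell(x)+\frac r2\sqrt{r^2+\|y-A_{\ell,r}(x)\|^2}-\frac{3r^2}2,\qquad F_0=\sup_{\ell\leqslant f,\ r>0}G_{\ell,r}.$$
Fix $(x,y)$, and put $t=\|y-Y(x)\|$ and $u=f(x)-\ell(x)$. By (3), the square root lies between $t-r-u/r$ and $t+2r+u/r$. Hence
$$rt-4r^2-3u\leqslant2\big(G_{\ell,r}(x,y)-f(x)\big)\leqslant rt-r^2-u.\tag{A.2}$$
Since $f$ is continuous and convex, $u$ can be made arbitrarily small. Taking suprema gives
$$t^2/32\leqslant F_0(x,y)-f(x)\leqslant t^2/8.\tag{A.3}$$
Thus $F_0$ is finite and realizes $(f,Y)$.

Suppose that $t>0$. By (A.3), the supremum at $(x,y)$ can be restricted to the pairs $(\ell,r)$ for which the middle term of (A.2) is at least $t^2/20$. These pairs satisfy $r\geqslant t/20$ and $u\leqslant rt$, so
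$$\|y-A_{\ell,r}(x)\|\leqslant2t+r\leqslant41r.$$
Consequently, the Hessian of $G_{\ell,r}(x,\cdot)$ on $B(y,t/20)$ is at least $c_0I$, where $c_0=\frac12(1+42^2)^{-3/2}$. For $\|h\|\leqslant t/20$ this gives $F_0(x,y+h)+F_0(x,y-h)\geqslant2G_{\ell,r}(x,y)+c_0\|h\|^2$. Taking the supremum, we obtain
$$F_0(x,y+h)+F_0(x,y-h)\geqslant2F_0(x,y)+c_0\|h\|^2.$$
If $t=0$, the same inequality follows from (A.3) for all $h$.

The continuous function $F_0(x,\cdot)-\frac{c_0}2\|\cdot\|^2$ thus satisfies the midpoint inequality at every point for all small increments. Such a function is convex: if it exceeded a chord, the midpoint inequality would fail at the first point of maximal excess. ■

**Proof of Theorem 3.** (a) Put $\bar y=\int Y\,d\nu$. Strong convexity in $y$ and joint convexity give
$$f(\bar x)+\frac\mu2\|\bar y-Y(\bar x)\|^2\leqslant F(\bar x,\bar y)\leqslant\int f\,d\nu.$$

(b) Assertions 1 and 2 provide a realization $F_0$ that is $\mu_0$-strongly convex in $y$, with $\mu_0=c_0m/\Gamma$. Set
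$$F(x,y)=\min_z\Big\{F_0(x,z)+\frac L2\|y-z\|^2\Big\}.$$
This function is jointly convex and realizes the same pair. As a Moreau envelope, $F(x,\cdot)$ is $L$-smooth and $(1/\mu_0+1/L)^{-1}$-strongly convex. The last constant is at least $\mu$ by hypothesis. ■

**Proof of Corollary 1.** For a realized pair, apply Theorem 3(a) to the uniform measure on $\{x-h,x+h\}$. Since $J_\nu f\leqslant L_f\|h\|^2/2$, this gives (4) with the stated $Z$. Now take $\ell$ in (3) tangent to $f$ at $x_0$. Then $\limsup_{x\to x_0}\|Y(x)-Y(x_0)\|\leqslant2r$ for every $r>0$, so $Y$ is continuous.

Conversely, let $Y$ be a Zygmund map. Fix $x_0,x_1$, and put $z=Z\|x_1-x_0\|$ and $e(\lambda)=\|J_\nu Y\|$, where $\nu=(1-\lambda)\delta_{x_0}+\lambda\delta_{x_1}$. By (4),
$$e(\lambda)\leqslant\tfrac12e(2\lambda)+\tfrac12z\lambda\qquad(\lambda\leqslant1/2).$$
This inequality and its mirror image give $\max e\leqslant z/2$. Induction over dyadic intervals then gives $e(\lambda)\leqslant2z\sqrt\lambda$. By symmetry, $e(\lambda)^2\leqslant8z^2\lambda(1-\lambda)$.

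Since $J_\nu f\geqslant\frac{\mu_f}2\lambda(1-\lambda)\|x_1-x_0\|^2$, inequality (2) holds with $m=\mu_f/(8Z^2)$. Apply Theorem 3(b) with $L=\kappa\mu$ and $\mu$ small enough. ■

**Proof of Theorem 4.** Define
$$\Omega_A(\rho)=\rho^{-1}\max_{\|h\|\leqslant\rho}\|Y(x_*+h)-Y(x_*)-Ah\|.$$
Inequality (4) with $Z=2\sqrt{\kappa_f}$, applied at the point $x_*+h$, gives
$$\Omega_A(\rho)\leqslant\Omega_A(2\rho)+\sqrt{\kappa_f}.\tag{A.4}$$
It also gives $\|Y(2h)\|\leqslant2\|Y(h)\|+\|Y(0)\|+Z\|h\|$. Three applications of this bound show that $\Omega_0(4)\leqslant C(D+\sqrt{\kappa_f})$.

We prove by induction that at the beginning of iteration $k$, with $r=2^{-k}$,
$$\|x^k-x_*\|\leqslant r,\qquad\Omega_A(4r)\leqslant M.\tag{A.5}$$
Both inequalities hold for $k=0$. The second implies
$$\|Y(u)-Y(u')-A(u-u')\|\leqslant8Mr\qquad\forall u,u'\in B(x_*,4r).\tag{A.6}$$

*Interior accuracy.* Every call of Solve in iteration $k$ has error at most $\xi r$. Indeed, the very first call starts within $D\leqslant M$ of its target. In every later call the stored pair comes from the current or the preceding iteration, so $x'\in B(x_*,4r)$ and $\|y'-Y(x')\|\leqslant2r$. By (A.6), the initial error is at most $10Mr$, as required.

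*Exterior step.* Let $x\in B(x^k,r)$, $\tilde y=\mathrm{Solve}(x)$, and $g=p+A^\top q$. Then $\|q\|\leqslant\kappa\xi r$. For $\|h\|\leqslant r$, joint convexity and (A.6) give
$$f(x+h)\geqslant F(x,\tilde y)+\langle p,h\rangle+\langle q,Y(x+h)-\tilde y\rangle\geqslant f(x)+\langle g,h\rangle-\delta,$$
where $\delta=9\kappa\xi Mr^2$. Smoothness of $f$ now yields $\langle g-\nabla f(x),h\rangle\leqslant\delta+\kappa_f\|h\|^2/2$. Taking $\|h\|=\sqrt{2\delta/\kappa_f}\leqslant r$, we obtain
$$\|g-\nabla f(x)\|\leqslant\sqrt{2\kappa_f\delta}=r\sqrt{18/(C_2\kappa_f)}.$$
Choose $C_1$ and then $C_2$ large enough. Theorem 1 gives $f(x^{k+1})-f(x_*)\leqslant r^2/8$, and hence $\|x^{k+1}-x_*\|\leqslant r/2$.

*Recomputation of $A$.* Step 2 is executed only if $d\leqslant\Lambda$, that is, $d=s$. Apply Assertion 1 with $m=1$ and $\ell\equiv f(x_*)$. It gives an affine map within distance $\gamma r$ of $Y$ on $B(x_*,4r)$, where $\gamma=1+8\Gamma\kappa_f$. Each column of the new matrix $A$ differs by at most $4\gamma$ from the corresponding column of the linear part of this map. Therefore
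$$\Omega_A(4r)\leqslant5\gamma\sqrt d\leqslant C\kappa_fs^2.$$
Each matrix, including the initial one, is kept for at most $s$ halvings of $r$. By (A.4), the second inequality in (A.5) persists when $C_1$ is large. This completes the induction.

For $k=\Lambda$ we have $r\leqslant\varepsilon$, and the output has error at most $(\kappa_f+\kappa\xi^2)r^2/2\leqslant\varepsilon$. There are $O(K\Lambda)$ calls of Solve, of which at most $2\Lambda$ come from step 2. Each costs $O(\sqrt\kappa\ln(M/\xi))$ oracle calls. The component $p$ is used only in the exterior steps. ■

**Proof of Assertion 3.**

*1. Gluing quadratics.* For a quadratic polynomial $P$ with Hessian $\mathcal H\succ0$ and minimizer $z$, put $E(P,\rho)=\{w:\|w-z\|_{\mathcal H}\leqslant\rho\}$. Fix a smooth function $\chi$ equal to $1$ on $[0,1/4]$ and to $0$ on $[3/4,\infty)$. Let $R$ be a polynomial of degree at most two with
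$$R(z)=0,\qquad\|\nabla R(z)\|_{\mathcal H^{-1}}\leqslant\eta\rho,\qquad-\eta\mathcal H\preceq\nabla^2R\preceq\eta\mathcal H.$$
Suppose that a function equals $P$ on $E(P,\rho)$, and add to it $\chi(\|w-z\|^2_{\mathcal H}/\rho^2)R(w)$. For a sufficiently small absolute constant $\eta\leqslant1/10$, the new function has these properties:

- it is unchanged outside $E(P,\rho)$;
- its Hessian on $E(P,\rho)$ lies between $\frac12\mathcal H$ and $\frac32\mathcal H$;
- it equals $P+R$ on $E(P+R,\rho/4)\subset E(P,\rho/2)$.

To check this, rescale to $\mathcal H=I$, $z=0$, $\rho=1$. Then $R$ and its first two derivatives are at most $2\eta$ on the unit ball, and the minimizer moves by at most $\eta/(1-\eta)$. We call this operation a *gluing step*.

*2. The chain.* Let $T_j$ be the $j\times j$ matrix with $2$ on the diagonal and $-1$ on the two adjacent diagonals. For $\alpha\geqslant1/2$ and $\cosh\varphi=1+1/\alpha$, the recurrence for tridiagonal determinants gives
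$$\big[(2I+\alpha T_j)^{-1}\big]_{1j}=\frac{\sinh\varphi}{\alpha\sinh((j+1)\varphi)}\geqslant\alpha^{-3/2}e^{-(j+1)\sqrt{2/\alpha}}.\tag{A.7}$$
Set
$$\alpha=\kappa/12,\qquad\beta=\kappa_f/12,\qquad l=\lfloor\sqrt{\alpha/2}\,\ln b\rfloor-1\geqslant2,\qquad k=\lceil b\sqrt\beta\rceil,$$
$$H=2I+\alpha T_l,\qquad a=\sqrt{\beta/(H^{-1})_{1l}}.$$
By (A.7), $a^2\leqslant\beta\alpha^{3/2}b\leqslant b^2$. For $x\in\mathbb R^k$ and $y^1,\dots,y^{k-1}\in\mathbb R^l$, define
$$q_{\tau,t}=\frac12\|x\|^2_{2I+t^2\beta T_k}+\frac12\sum_{i=1}^{k-1}\big\|y^i-taH^{-1}(x_ie_1+x_{i+1}e_l)\big\|^2_{2I+\tau\alpha T_l}.$$
Let $(\tau,t)$ run along the broken line $(0,0)\to(1,0)\to(1,1)$. The form $q_{0,0}$ is the squared Euclidean norm. All forms on this path have three properties.

First, the Hessian is tridiagonal in the ordering $x_1,y^1,x_2,\dots,y^{k-1},x_k$. This is clear for $t=0$. For $\tau=1$, the terms mixing $x$ and $y$ are $-ta(x_iy^i_1+x_{i+1}y^i_l)$, and the coefficient of $x_ix_{i+1}$ is $t^2(a^2(H^{-1})_{1l}-\beta)=0$. The chain has length $N_0=(k-1)(l+1)+1$, and
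$$c\sqrt{\kappa\kappa_f}\,b\ln b\leqslant N_0\leqslant b^2.$$

Second, the $yy$ block has spectrum in $[2,2\kappa/3]$. Its Schur complement is $2I+t^2\beta T_k$, with spectrum in $[2,2\kappa_f/3]$.

Third, the form changes slowly. We have $\|x\|^2\leqslant q$ and $\sum_i\|H^{-1}(x_ie_1+x_{i+1}e_l)\|_H^2\leqslant\|x\|^2$. Hence $|\partial_\tau q|\leqslant2\alpha q$ on the first segment and $|\partial_tq|\leqslant(4\beta+2a)q$ on the second. The path can therefore be traversed in either direction by $O(b)$ gluing steps.

*3. The functions.* Take $11N_0^2$ independent copies of the chain. They fit into $\mathbb R^d\times\mathbb R^n$ because $11N_0^3\leqslant b^7$. Arrange their variables in a matrix $W$ with one row per copy and $N_0$ columns. Let $Q_{\tau,t}$ be the sum of $q_{\tau,t}$ over the rows plus the squared norm of all unused coordinates.

Start from $Q_{0,0}=\|w\|^2$ with radius $1$, and glue along the path. The result equals $Q_{1,1}$ on $E(Q_{1,1},\rho_1)$, where $\rho_1\geqslant e^{-Cb}$. Make one more gluing step, with $R=-\eta\rho_1W_{11}$. Call the resulting function $\Psi$.

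Put $P=Q_{1,1}+R$, and let $w_*$ be its minimizer. At $w_*$, the last column of $W$ is $\theta e_1$, where
$$\theta=\eta\rho_1\big[(2I+\beta T_k)^{-1}\big]_{1k}.$$
We have $\theta\leqslant\rho_1/2$, and (A.7) gives $\theta\geqslant e^{-Cb}$. Set $E=E(P,\theta/2)$, so that $\Psi=P$ on $E$. Since the Schur complement is at least $2I$,
$$w\in E\quad\Longrightarrow\quad\|We_{N_0}-\theta e_1\|<\theta/2.\tag{A.8}$$

Finally, starting from $E$, glue along the reversed path using the polynomials $P(w_*)+Q_{\tau,t}(w-w_*)$. Call the result $\Phi$. Properties (i) and (ii) follow from parts 1 and 2.

*4. Random rotation.* Let $U$ and $V$ be independent Haar orthogonal matrices on the used $x$- and $y$-coordinates, respectively, extended by the identity on the unused ones.

The function $\Psi$ is a smooth function of $W_{11}$ and finitely many forms $Q_{\tau,t}$. Hence at every point
$$\nabla_W\Psi=WT+\lambda e_1e_1^\top\tag{A.9}$$
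for some tridiagonal matrix $T$ and scalar $\lambda$, both depending on the point.

We generate $U$ and $V$ gradually. Before query $j$, the map $U$ has been fixed on the span of the used $x$-parts of the earlier queries and gradients. Conditionally, it is uniform among the orthogonal extensions. The component of the new query orthogonal to this span is therefore sent in a uniformly random direction orthogonal to the image of the span. Generate that direction by projecting a fresh standard Gaussian vector, and do the same for $V$. This determines the rotated query and the gradient of $\Psi$ there. Then sample the preimage of this gradient from its conditional law.

The two Gaussian vectors together form a matrix $G_j$ of the same shape as $W$. The matrices $G_1,\dots,G_{N_0}$ are independent standard Gaussian. By construction, the rotated query $W_j$ is a linear combination of the $x$- and $y$-parts of $G_j$ and of the earlier rotated queries and gradients.

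Let $\mathcal G$ be the span of all columns of $G_1,\dots,G_{N_0}$. Let $\mathcal V_j$ be the space of matrices whose columns with index greater than $j$ lie in $\mathcal G$. This space contains every $G_i$ and is closed under taking $x$- and $y$-parts. By (A.9) and induction, $W_j\in\mathcal V_{j-1}$, and the gradient at this query lies in $\mathcal V_j$. In particular, the last column of $W_j$ lies in $\mathcal G$ for all $j\leqslant N_0$.

By (A.8), one of these queries can lie in $E$ only if $\operatorname{dist}(e_1,\mathcal G)<1/2$. The subspace $\mathcal G\subset\mathbb R^{11N_0^2}$ is uniformly distributed and has dimension $N_0^2$. The squared norm of the projection of $e_1$ onto it thus has mean $1/11$. By Markov's inequality, it exceeds $3/4$ with probability at most $4/33<1/8$. This proves (iii). ■

**Proof of Theorem 5.** Apply Assertion 3 with $b=s^{1/7}$. Let $J$ be the largest integer with $\rho^{2J}\geqslant\varepsilon$. Since $\Lambda\geqslant b^7$, we have $J\geqslant c\Lambda/b$.

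Take independent copies $O_1,\dots,O_J$ of $O$. Starting from $F_0=\|w\|^2$ and $z_0=0$, define
$$S_i(w)=\rho^{1-i}O_i(w-z_{i-1}),\qquad z_i=S_i^{-1}(w_*),\qquad E_i=S_i^{-1}(E),$$
$$F_i(w)=F_{i-1}(w)+\rho^{2(i-1)}\big(\Phi(S_i(w))-\|S_i(w)\|^2\big).$$
By (i) and induction, $F_i=\|w-z_i\|^2+\mathrm{const}$ on $B(z_i,\rho^i)\subset E_i$. All later changes take place within that ball, and the sets $E_i$ are nested.

The function $F=F_J$ is infinitely differentiable, and by (ii) its Hessian is admissible everywhere. In particular, $F$ is convex. The Hessian of its value function is the Schur complement at $(x,Y(x))$, so it has spectrum in $[1,\kappa_f]$. Since $F=\|w\|^2$ outside the unit ball, we have $\|x_*\|\leqslant1$ and $\|Y(x)\|\leqslant1$ for all $x$. Thus $F\in\mathcal W(\kappa,\kappa_f,1)$. By convexity, every $\varepsilon$-solution lies in $B(z_J,\rho^J)\subset E_J$.

Fix the random seed of the method, and regard its output as query $N+1$, repeated thereafter. Let $\tau_i$ be the index of the first query in $E_i$, with $\tau_0=1$. Call stage $i$ *short* if $\tau_{i-1}<\infty$ and $\tau_i<\tau_{i-1}+N_0$.

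The queries up to and including number $\tau_{i-1}$ are determined by $O_1,\dots,O_{i-1}$. From then until the first query in $E_i$, every answer can be computed from these matrices and one oracle call for $\Psi(O_i\,\cdot)$. By (iii), stage $i$ is short with probability at most $1/8$.

By Markov's inequality, with probability at least $3/4$ no more than $J/2$ stages are short. In that event $\tau_J\geqslant1+JN_0/2$. If $N<JN_0/2$, the success probability averaged over $F$ and the seed is therefore at most $1/4$, contrary to the hypothesis. Hence
$$N\geqslant JN_0/2\geqslant c\sqrt{\kappa\kappa_f}\,\Lambda\ln s.\qquad\blacksquare$$
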